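# The Separation Rate of the Revised BDS Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The revised BDS (RBDS) test of Luo, Bai, Hu and Wang improves the size of the BDS test by recomputing the mean and variance of the correlation integral. We determine how much power such a revision can have. The embedding dimension $m$ is fixed. One deterministic radius is used for each sample length $T$, and the probability that two observations lie within it stays away from 1. The alternatives are $\psi$-mixing sequences whose $m$-dimensional copula density is $s$-Hölder and at $L^2$ distance at least $\rho$ from independence. For uniform marginals we find the order of the smallest detectable $\rho$ at every radius. At the best radius it is
$$T^{-2\beta/(4\beta+m)},\qquad \beta=\min\Big\{s,\ \frac{2s+2}{s+2},\ 1+\frac m4\Big\},$$
which is the minimax rate if and only if $s\le\sqrt2$. A short form of the RBDS statistic attains it. The lower bound allows any critical values computed from the order statistics, so it covers moment corrections of every order and permutation calibration. For a non-uniform marginal with a bounded continuous density on an interval, such as the normal law, no rate $\rho\to0$ is attainable. For the Cantor marginal, the short form attains the minimax rate for every $s$.

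**MR Subject Classification:** Primary 62G10; Secondary 62C20.

**Keywords:** independence, correlation integral, BDS test, separation rate, saturation.

## §1 Introduction

Tests of serial independence are used throughout time series analysis, both before a model is chosen and after it is fitted. Among the most popular is the BDS test of Brock et al. (1996). It counts the pairs of $m$-histories that lie within a radius $\epsilon$ of each other and compares the count with its value under independence.

Much of the work on this test concerns its size. Kanzler (1999) examined its finite-sample distribution, and Luo et al. (2020) modified the statistic. Luo et al. (2024) proposed the RBDS test, which uses the exact null mean and the variance up to order $T^{-2}$. Their simulations show a much better size and a somewhat lower power. Other work transforms the data first. De Lima (1996) takes logarithms of squared residuals, while Pompe (1993), Genest et al. (2007) and Diks and Panchenko (2008) pass to uniform marginals or ranks.

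Less is known about power. The correlation integral at a given radius does not characterize independence; see Brock et al. (1996) and Diks and Panchenko (2007). The choice of radius has been studied by simulation, for example by Kočenda and Briatka (2005). The usual theoretical benchmark is the separation rate of Ingster (1987), the smallest distance from the null at which all smooth alternatives are detected. For $s$-Hölder densities in dimension $m$ it is $T^{-2s/(4s+m)}$, and chi-square tests attain it for every $s$ (Arias-Castro et al. 2018). Berrett et al. (2021) and Kim et al. (2022) treat independence testing with i.i.d. pairs. We know of no corresponding result for the BDS test.

In this paper we study every test that compares one correlation integral with critical values computed from the order statistics. Under the assumptions of section 2, we prove the following.

1. For uniform marginals we obtain the exact separation rate at every radius. The best rate is minimax only for $s\le\sqrt2$. For $m=2$ it never improves on $T^{-3/8}$.
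2. The $T^{-2}$ variance term improves power as well as size. For uniform marginals and $\beta<1+m/4$, the revised test is better by a power of $T$ than any BDS test with correct asymptotic size.
3. For the other regular marginals there is no separation rate at all.
4. For the singular Cantor marginal, the revised test is minimax for every $s$.

The lower bounds for this class of tests are the main contribution. They use explicit Markov chains whose dependence cancels in the correlation integral. The upper bounds are proved for the short variance formula (2.3), rather than the longer one of Luo et al. (2024). The lower bounds cover both.

Section 2 gives the notation and the tests. Section 3 develops the limit theory, section 4 states the rates, and section 5 concludes. The proofs are in two appendices.

## §2 The BDS Test and Its Revisions

### 2.1 Notation

Fix an integer $m\ge2$, numbers $s,L>0$, a level $\alpha\in(0,1)$ and a continuous distribution function $F$. We observe $u_t=F^{-1}(x_t)$ for $1\le t\le T$, where $\{x_t\}$ is stationary with uniform marginals on $[0,1]$. The null hypothesis $H_0$, with law $P_0$, is that $\{x_t\}$ is i.i.d. The vectors $X_t=(x_t,\dots,x_{t+m-1})$, $t\le T_m=T-m+1$, are called *windows*.

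The radius $\epsilon=\epsilon_T$ and the distance $\rho=\rho_T\to0$ are deterministic and positive. Limits are taken as $T\to\infty$, and $\lesssim$, $\asymp$ hide constants free of $T$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $\|\cdot\|_{C^s}$ for the usual Hölder norm, and $\Phi$ for the standard normal distribution function.

Let $\psi(k)$ be the supremum of $|P(E\cap E')/(P(E)P(E'))-1|$ over non-null events $E\in\sigma(x_t:t\le0)$ and $E'\in\sigma(x_t:t\ge k)$. The joint law of this past and future then has a density within $\psi(k)$ of 1, relative to the product law. The class $\mathcal P(\rho)$ consists of the laws for which $X_t$ has a density $1+D$ and
$$\sum_{k\ge1}k\psi(k)\le L,\qquad \|D\|_{C^s}\le L,\qquad \|D\|\ge\rho .$$

Put
$$C=P_0(|u_1-u_2|<\epsilon),\qquad h(x,y)=C^{-1}\mathbf 1\{|F^{-1}(x)-F^{-1}(y)|<\epsilon\}.$$
We assume throughout that $\sup_T C<1$. Let $H$ be the operator on $L^2[0,1]$ with kernel $h$, let $\mathbf H=H^{\otimes m}$, and set
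$$\gamma=H1-1,\qquad \tau=\|\gamma\|^2,\qquad \Gamma(y)=\sum_{J\subset\{1,\dots,m\},\,|J|\ge2}\ \prod_{j\in J}\gamma(y_j).$$
The population correlation integral is $C^m(1+\Delta)$, where
$$\Delta=\langle1+D,\mathbf H(1+D)\rangle-1=2\langle\Gamma,D\rangle+\langle D,\mathbf HD\rangle.\tag{2.1}$$
The second equality holds because the one-dimensional marginals of $D$ vanish. Finally, let
$$q(\tau)=\sum_{|k|<m}\big[(1+\tau)^{m-|k|}-1-(m-|k|)\tau\big],\qquad v^2=\frac{4q(\tau)}T+\frac2{T^2C^m}.$$
For bounded $\tau$ we have $q(\tau)\asymp\|\Gamma\|^2\asymp\tau^2$, so
$$v\asymp\tau T^{-1/2}+C^{-m/2}T^{-1}.\tag{2.2}$$

### 2.2 The tests

The correlation integral $C_{m,T}(\epsilon)$ is the proportion of the $N=\binom{T_m}2$ pairs $t<t'$ that are *close*, meaning $\max_{0\le j<m}|u_{t+j}-u_{t'+j}|<\epsilon$. Let $\widehat\omega_l$ be the average of $\prod_{i=1}^l\mathbf 1\{|u_{t_{i-1}}-u_{t_i}|<\epsilon\}$ over distinct $t_0,\dots,t_l$. Write $\widehat C=\widehat\omega_1$ and $\widehat\tau=\widehat\omega_2/\widehat C^2-1$.

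The BDS test rejects when $\sqrt T|C_{m,T}-\widehat C^m|>z_{\alpha/2}V_{m,T}$, where $V_{m,T}^2=4\widehat C^{2m}q(\widehat\tau)$. The RBDS test replaces $\widehat C^m$ by
$$\mu_{m,T}=\widehat C^m+\frac1N\sum_{k=1}^{m-1}(T_m-k)\big(\widehat\omega_l^{\,k-i}\widehat\omega_{l+1}^{\,i}-\widehat C^m\big),\qquad l=\lfloor m/k\rfloor,\quad i=m-lk,$$
and adds estimated terms of order $T^{-2}$ to the variance. One such term is enough for our purposes. The *short RBDS test* rejects when $|\widetilde M|>z_{\alpha/2}$, where
$$\widetilde M=\frac{C_{m,T}-\mu_{m,T}}{\widetilde\nu},\qquad \widetilde\nu^2=\frac{V_{m,T}^2}T+\frac{2\widehat C^m}{T^2}.\tag{2.3}$$

Let $\mathcal T$ be the class of tests that accept exactly when $C_{m,T}(\epsilon)$ lies in an interval determined measurably by the order statistics of $u_1,\dots,u_T$. The interval may be unbounded and may depend on $F$. Since U-statistics are symmetric in the sample, $\mathcal T$ contains the three tests above and all further corrections built from U-statistics. It also contains the tests that use permutation or i.i.d. bootstrap quantiles. Define
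$$\mathcal A_T(\rho)=\inf_{P\in\mathcal P(\rho)}\ \sup_{\varphi\in\mathcal T}\big|P(\varphi\text{ rejects})-P_0(\varphi\text{ rejects})\big|.$$
Thus $\mathcal A_T(\rho)\to0$ means that, against a single sequence of alternatives, every test in $\mathcal T$ has power asymptotically equal to its size.

## §3 The Correlation Integral Given the Order Statistics

In this section we assume
$$\|H1\|_\infty=O(1),\qquad Tv\to\infty.\tag{3.1}$$
Appendix B verifies (3.1) in all our applications. Put $Z_T=(C_{m,T}-\widehat C^m)/(C^mv)$.

**Theorem 3.1.** *Assume $H_0$, (3.1) and $T^2C^m\to\infty$.*

*(i) Let $J_T\subset\{1,\dots,T\}$ be deterministic with $|J_T|=o(T)$. Let $\mathcal G_T$ be generated by the order statistics and by $(x_t)_{t\in J_T}$. Then $\sup_z|P_0(Z_T\le z\mid\mathcal G_T)-\Phi(z)|\to0$ in probability.*

*(ii) The size of the short RBDS test tends to $\alpha$. The size of the BDS test tends to $\alpha$ if and only if $T\tau^2C^m\to\infty$.*

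The proof is given in Appendix A.

We now define the alternatives used in the lower bounds. Let $A\subset[0,1]$ have measure $1/2$. Let $a,b$ be smooth functions with mean zero and $\|a\|=\|b\|=1$, where $a$ vanishes off $A$ and $b$ vanishes on $A$. All three may depend on $T$. The *$(a,b)$-chain* is the stationary Markov chain with transition density
$$1+d(x,y),\qquad d(x,y)=\rho\,a(x)b(y).$$

**Theorem 3.2.** *Assume (3.1), and suppose that the $(a,b)$-chain satisfies*
$$\|d\|_{C^s}\to0,\qquad \Delta=o(v),\qquad \rho\|Ha\|=o(\sqrt T\,v).\tag{3.2}$$
*Then its law lies in $\mathcal P(\rho)$ for large $T$. Uniformly over $\mathcal T$, the power against it differs from the size by $o(1)$. In particular $\mathcal A_T(\rho)\to0$.*

The proof is given in Appendix A.

**Remark 3.1.** A test in $\mathcal T$ could also learn from the spread of the correlation integral, from the order statistics, or from their joint behavior. Theorem 3.2 excludes all three. It does not require $T^2C^m\to\infty$.

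## §4 The Separation Rate

**Theorem 4.1.** *Let $F$ be uniform on $[0,1]$, let $\sup_T\epsilon<1$, and put*
$$r_T=\epsilon^s+\epsilon^{(2s+2)/(s+2)}+\epsilon^{1/2}T^{-1/4}+\epsilon^{-m/4}T^{-1/2}.$$

*(i) If $\rho/r_T\to0$, then $\mathcal A_T(\rho)\to0$.*

*(ii) If $\rho/r_T\to\infty$, then the short RBDS test has size tending to $\alpha$ and power tending to 1 uniformly over $\mathcal P(\rho)$.*

The proof is given in Appendix B.

**Remark 4.1.** The first and last terms of $r_T$ are the usual bias and noise. The other two come from the ends of the support, where $\gamma$ is concentrated. For $m=2$, the linear term of (2.1) weights the corner values of $D$ by about $\epsilon^2$, while the quadratic term is about $\rho^2$. A Hölder function of norm $\rho$ can have height $\rho^{s/(s+1)}$ at a corner. The two terms can therefore cancel until $\rho$ reaches $\epsilon^{(2s+2)/(s+2)}$.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\beta=\min\{s,(2s+2)/(s+2),1+m/4\}$.*

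*(i) The best separation rate in $\mathcal T$ is $T^{-2\beta/(4\beta+m)}$. The short RBDS test attains it with $\epsilon\asymp T^{-2/(4\beta+m)}$. It equals $T^{-2s/(4s+m)}$ if and only if $s\le\sqrt2$.*

*(ii) If the radii are such that the size of the BDS test tends to $\alpha$, then $\mathcal A_T(T^{-\beta/(m+2)})\to0$.*

*Proof.* Let $\beta_0=\min\{s,(2s+2)/(s+2)\}$. Only the last term of $r_T$ decreases in $\epsilon$. It meets $\epsilon^{\beta_0}$ at $\epsilon=T^{-2/(4\beta_0+m)}$ and the third term at $\epsilon=T^{-1/(m+2)}$. The smaller of these radii minimizes $r_T$ up to a constant. Moreover $s\le(2s+2)/(s+2)$ means $s^2\le2$, and $1+m/4>\sqrt2$. This proves (i).

For (ii), pass to subsequences. If $T^2\epsilon^m$ is bounded, then $r_T\gtrsim1$. If it diverges, Theorem 3.1 and $C\asymp\tau\asymp\epsilon$ (see (B.2)) give $T\epsilon^{m+2}\to\infty$. In both cases $r_T/T^{-\beta/(m+2)}\to\infty$. ∎

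Call $F$ *regular* if its support is an interval and it has a bounded density that is continuous on the interior of that interval.

**Theorem 4.2.** *If $F$ is regular and is not a uniform law, then $\mathcal A_T(\rho)\to0$ for every $\rho\to0$ and all radii with $\sup_TC<1$.*

**Theorem 4.3.** *Let $r_T^*=T^{-2s/(4s+m)}$.*

*(i) Let $F$ be the Cantor distribution, and let $\epsilon=3^{-k}$ with $2^k\asymp T^{2/(4s+m)}$. If $\rho/r_T^*\to\infty$, the short RBDS test has size tending to $\alpha$ and power tending to 1 uniformly over $\mathcal P(\rho)$.*

*(ii) If $\rho/r_T^*\to0$, then for any continuous $F$ and any tests whatever, the infimum of the power over $\mathcal P(\rho)$ is at most the size plus $o(1)$.*

Both proofs are given in Appendix B.

**Remark 4.2.** Theorem 4.2 covers the laws of $u$ and $\log u^2$ for normal $u$, which appear in the simulations of Luo et al. (2024).

**Remark 4.3.** Theorem 4.3(ii) adapts Ingster's argument to sequences and serves only as the benchmark. In part (i), the Cantor marginal turns the correlation integral into a collision count over equiprobable cells, as in the serial test of Good (1953).

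For $m=2$, the exponents $\kappa$ in the rates $T^{-\kappa}$ are as follows.

| | $s\le\sqrt2$ | $\sqrt2\le s\le2$ | $s\ge2$ |
|---|---|---|---|
| BDS with correct size, uniform $F$ (at most) | $\frac s4$ | $\frac{s+1}{2s+4}$ | $\frac38$ |
| Best test in $\mathcal T$, uniform $F$ | $\frac s{2s+1}$ | $\frac{2s+2}{5s+6}$ | $\frac38$ |
| Best of all tests; short RBDS with Cantor $F$ | $\frac s{2s+1}$ | $\frac s{2s+1}$ | $\frac s{2s+1}$ |

## §5 Conclusions

The second-order variance of the RBDS test permits smaller radii than the BDS test can use. For uniform marginals this yields the minimax rate up to smoothness $\sqrt2$. Beyond that point the loss lies in the correlation integral itself, and no critical values based on the order statistics remove it. Changing to another regular marginal makes the worst case worse, while changing to the Cantor marginal removes the loss.

These changes of marginal require $F$ to be known. We have not treated ranks, estimated residuals, data-dependent radii, or tests that combine several radii.

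## Appendix A

Assume (3.1). By Schur's test, $H$ has bounded operator norm. Under any law in $\mathcal P(0)$, a bounded number of distinct $x_t$ have a bounded joint density. Integrating out leaves one at a time therefore gives
$$\mathbf E\prod_{\{t,t'\}\in\mathcal E}h(x_t,x_{t'})=O(1)\quad\text{for every forest }\mathcal E\text{ of bounded size.}\tag{A.1}$$
For $t\ne t'$ the pairs $\{t+j,t'+j\}$, $0\le j<m$, form a forest.

On $[0,1]^m\times[0,1]^m$ define
$$\Pi(y,z)=\prod_jh(y_j,z_j),\qquad \Psi=\Pi-1-\sum_j\big(h(y_j,z_j)-1\big).$$
Since $h^2=h/C$ and $\iint h=1$,
$$\|\Psi\|_\infty+\|\Psi\|^2\lesssim C^{-m},\qquad \sup_y\int|\Psi(y,z)|\,dz\lesssim1,\qquad \int\Psi(\cdot,z)(1+D(z))\,dz=\Gamma+\mathbf HD.\tag{A.2}$$

For a stationary sequence $\{\xi_t\}$ and a symmetric kernel $\Theta$, let $\Theta(y,z)=\theta+\Theta_1(y)+\Theta_1(z)+\Theta_2(y,z)$ be the Hoeffding decomposition under the law of $\xi_1$. Put
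$$U(\Theta)=\frac2{T^2}\sum_{1\le t,\ t+m<t'\le T_m}\Theta(\xi_t,\xi_{t'}).$$
Unless stated otherwise $\xi_t=X_t$. The first lemma follows a standard argument; compare Yoshihara (1976).

**Lemma A.1.** *If the mixing coefficients of $\{\xi_t\}$ satisfy $\sum_{k>m}k\psi_\xi(k)=O(1)$, then*
$$U(\Theta)=\theta+O_P\big(\|\Theta_1\|T^{-1/2}+\|\Theta\|T^{-1}\big),$$
*where the norms refer to the law of $\xi_1$ and its square.*

*Proof.* The constant part is $\theta+O(\|\Theta\|/T)$. The linear part has weights $O(1/T)$ and covariances at most $\psi_\xi(k)\|\Theta_1\|^2$ at lags $k>m$. Its variance is therefore $O(\|\Theta_1\|^2/T)$.

Expand the square of the remaining part. By Cauchy–Schwarz, each product of two values of $\Theta_2$ has expectation $O(\|\Theta\|^2)$. Sort its four indices, and let $k$ be the larger of the first and last gaps. If $k>m$, replace the corresponding extreme variable by an independent copy. The expectation becomes zero and changes by $O(\psi_\xi(k)\|\Theta\|^2)$. There are $O(T^2(k+1))$ products for each $k$, so the second moment is $O(\|\Theta\|^2/T^2)$. ∎

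**Lemma A.2.** *Along any sequence of laws in $\mathcal P(0)$:*

*(a) $Z_T=U(\Psi)/v+o_P(1)$ and $\mu_{m,T}-\widehat C^m=o_P(C^mv)$;*

*(b) $U(\Psi)=\Delta+O_P(v+\|D\|T^{-1/2})$;*

*(c) if $T^2C^m\to\infty$, then $V_{m,T}^2/C^{2m}=4q(\tau)+o_P(Tv^2)$ and $\widetilde\nu/(C^mv)\to1$ in probability.*

*Proof.* (a) Let $\delta=\widehat C/C-1$. By (A.1), an average of $\Pi$ or $h$ changes by $O_P(1/T)$ when $O(T)$ pairs are removed or the normalization is multiplied by $1+O(1/T)$. Hence
$$C_{m,T}/C^m-1-m\delta=U(\Psi)+O_P(1/T).$$
Markov's inequality gives $\delta=O_P(1)$, and Lemma A.1 gives $\delta=O_P(T^{-1/2}+T^{-1}C^{-1/2})$. So
$$(1+\delta)^m-1-m\delta=O_P(T^{-1}+T^{-2}C^{-1})=o_P(v).$$
Also $\widehat\omega_l=O_P(C^l)$ by (A.1), whence $\mu_{m,T}-\widehat C^m=O_P(C^m/T)$.

(b) By (A.2), the kernel $\Psi$ has $\theta=\Delta$ and $\|\Psi_1\|\lesssim\tau+\|D\|$. Apply Lemma A.1.

(c) Now $TC\to\infty$ and $\delta=o_P(1)$. Write
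$$g_t=\frac1{T-1}\sum_{t'\ne t}h(x_t,x_{t'})=1+\gamma(x_t)+e_t.$$
For fixed $x$, the variables $h(x,x_{t'})$ have variance $O(1/C)$ and covariance $O(\psi(k))$ at lag $k$. Treat $t'<t$ and $t'>t$ separately, and decouple $x_t$ at the cost of a factor $1+\psi(1)$. This gives $\mathbf Ee_t^2\lesssim1/(TC)$. With bars denoting averages over $t$,
$$\frac{\widehat C}C=\bar g,\qquad \frac{\widehat\omega_2}{C^2}=\frac{T-1}{T-2}\,\overline{g^2}-\frac{\bar g}{(T-2)C}.$$
Since $\gamma$ is bounded, the empirical variance of the $\gamma(x_t)$ is $\tau+O_P(\sqrt{\tau/T})$. It is also $O_P(\tau)$. Therefore
$$\widehat\tau=\tau(1+o_P(1))+O_P\Big(\sqrt{\frac\tau{TC}}+\frac1{TC}\Big).$$
By (2.2), $\tau\lesssim\sqrt Tv$ and $1/(TC)=o(\sqrt Tv)$. Thus $\widehat\tau-\tau=o_P(\sqrt Tv)$ and $\widehat\tau=O_P(1)$. As $q$ is a polynomial with $q'(0)=0$, both claims follow. ∎

**Proof of Theorem 3.1.** We combine the martingale method of Hall (1984) with the two-copy device of Hoeffding (1952). Under $H_0$ the kernel $\Psi$ has $\theta=0$ and $\Psi_1=\Gamma$.

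*Step 1: blocks.* Fix $\ell>2m$. Cut the sample into consecutive blocks of length $\ell$, and keep the complete blocks $B_1,\dots,B_n$ that avoid $J_T$. Then $n\sim T/\ell$. Let $\phi_1(B_i)$ be the sum of $\Gamma$ over the first $\ell-m$ windows of $B_i$. Let $\phi_2(B_i,B_j)$ be the sum of $\Psi_2$ over pairs of such windows, one from each block. Put
$$S=\frac2{Tv}\sum_i\phi_1(B_i)+\frac2{T^2v}\sum_{i<j}\phi_2(B_i,B_j).$$
Each term $\Gamma(X_t)$ or $\Psi_2(X_t,X_{t'})$ in $U(\Psi)$ is correlated with only $O(1)$ terms of its own kind. The sum $S$ omits a fraction $O(1/\ell)+o(1)$ of each kind, so
$$\mathbf E\big(U(\Psi)/v-S\big)^2=O(1/\ell)+o(1).\tag{A.3}$$
Here and below, $o(1)$ refers to fixed $\ell$.

*Step 2: second moments.* Rearrange each $B_i$ by an independent uniform permutation to get $B_i'$, and define $S'$ from these blocks.

Two values of $\Gamma$ that share $j$ observations have covariance $(1+\tau)^j-1-j\tau$. A given window of $B_1'$ shares two or more observations with a given window of $B_1$ with probability $O(\ell^{-2})$. Hence
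$$\mathbf E\phi_1^2=\ell q(\tau)+O(\tau^2),\qquad \mathbf E\phi_1(B_1)\phi_1(B_1')=O(\tau^2).$$

A value of $\Pi$ is a product over a matching of $m$ edges between two blocks. The product of two such values has mean $C^{-m}$ if the matchings coincide. Otherwise their union contains a forest with $m+1$ edges, and the mean is $O(C^{1-m})$ by (A.1). Also $\|\Psi_2-\Pi\|^2\lesssim1/C$. After both blocks are rearranged, two given matchings coincide with probability $O(\ell^{-4})$. Thus
$$C^m\mathbf E\phi_2^2=(\ell-m)^2+O_\ell(C^{1/2}),\qquad C^m\mathbf E\phi_2(B_1,B_2)\phi_2(B_1',B_2')=O(1)+O_\ell(C^{1/2}).$$
The $O_\ell$ terms are negligible, because
$$T^{-2}C^{1/2-m}=(T^{-2}C^{-m})^{1-1/(2m)}(T^{-2})^{1/(2m)}=o(v^2).$$
The linear and quadratic parts are orthogonal, so
$$\mathbf{Var}(S)=1+O(1/\ell)+o(1),\qquad \mathbf{Cov}(S,S')=O(1/\ell)+o(1).\tag{A.4}$$

*Step 3: joint normality.* A fixed linear combination of $S$ and $S'$ has the form $\sum_if(\zeta_i)+\sum_{i<j}G(\zeta_i,\zeta_j)$. Here the $\zeta_i=(B_i,B_i')$ are i.i.d., $f$ is centered and $G$ is degenerate. By (A.2),
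$$\|f\|_\infty\lesssim\frac1{Tv}\to0,\qquad \mathbf Ef^2\lesssim\frac1n,\qquad \|G\|_\infty\lesssim\frac1{T^2vC^m}\to0,\qquad \sup_y\mathbf E|G(y,\zeta_1)|\lesssim\frac1{T^2v}.$$
Consequently $\sup_y\mathbf EG(y,\zeta_1)^2\lesssim n^{-2}$, and $G$ has operator norm $\|G\|_{\rm op}=o(1/n)$.

The martingale differences $\Xi_j=f(\zeta_j)+\sum_{i<j}G(\zeta_i,\zeta_j)$ satisfy
$$\mathbf E\Xi_j^4\lesssim\mathbf Ef^4+n\mathbf EG^4+n^{-2}=o(1/n).$$
Let $G_2(y,z)=\mathbf EG(y,\zeta_1)G(z,\zeta_1)$. The conditional variances sum to
$$n\mathbf Ef^2+2\sum_i(n-i)(Gf)(\zeta_i)+\sum_i(n-i)G_2(\zeta_i,\zeta_i)+2\sum_{i<j}(n-j)G_2(\zeta_i,\zeta_j).$$
The three random sums have variances of order at most $n^3\|G\|_{\rm op}^2\mathbf Ef^2$, $n^{-1}$ and $n^4\|G\|_{\rm op}^2\mathbf EG^2$. All three tend to zero.

A martingale array with $\sum_j\mathbf E\Xi_j^4\to0$, whose summed conditional variances converge in probability to a constant, has a centered normal limit with that variance (Hall and Heyde 1980, Corollary 3.1). Applying this along subsequences, the characteristic function of $(S,S')$ differs by $o(1)$ from that of the centered normal law with the same covariance.

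*Step 4: conditioning.* Let $\mathcal H\supset\mathcal G_T$ be generated by the unordered contents of each kept block and by all other observations. Given $\mathcal H$, the variables $S$ and $S'$ are i.i.d. For fixed $\lambda$, Step 3 and (A.4) give
$$\mathbf E\big|\mathbf E(e^{i\lambda S}\mid\mathcal H)-e^{-\lambda^2/2}\big|^2=\mathbf Ee^{i\lambda(S-S')}-2e^{-\lambda^2/2}\,\mathrm{Re}\,\mathbf Ee^{i\lambda S}+e^{-\lambda^2}=O(1/\ell)+o(1).$$
Condition down to $\mathcal G_T$, use (A.3), and let $\ell\to\infty$. Then $\mathbf E(e^{i\lambda U(\Psi)/v}\mid\mathcal G_T)\to e^{-\lambda^2/2}$ in $L^1$. Since $\mathbf E|U(\Psi)/v|=O(1)$, Esseen's smoothing inequality gives (i) for $U(\Psi)/v$. Lemma A.2(a) transfers it to $Z_T$.

By Lemma A.2, $\widetilde M=Z_T+o_P(1)$. The BDS test rejects when $Z_T^2>z_{\alpha/2}^2(\pi_T+o_P(1))$, where $\pi_T=4q(\tau)/(Tv^2)\le1$. Its size tends to $\alpha$ exactly when $\pi_T\to1$, that is, when $T\tau^2C^m\to\infty$. ∎

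**Proof of Theorem 3.2.** Let $\eta=\|d\|_\infty$, so that $\rho\le\eta\to0$.

*Step 1: a coupling.* Give each site $t\in\mathbb Z$ an independent uniform label $(E_t,\sigma_t)\in\{A,A^c\}\times\{\pm1\}$. Given the labels, draw the $x_t$ independently, with density
$$2(1+\sigma_ta/\|a\|_\infty)\mathbf 1_A\ \text{ if }E_t=A,\qquad 2(1+\sigma_tb/\|b\|_\infty)\mathbf 1_{A^c}\ \text{ if }E_t=A^c.$$
Then $\{x_t\}$ has law $P_0$. Mark each site independently with probability $\eta$. Call $t$ *active* if it is marked and $(E_{t-1},E_t)=(A,A^c)$. At an active site set $\sigma_t^*=\sigma_{t-1}$, and draw $x_t^*$ afresh from its new label. Elsewhere set $(\sigma_t^*,x_t^*)=(\sigma_t,x_t)$.

Given $\{E_t\}$, the adjacent pairs of type $(A,A^c)$ are disjoint. On each of them $x^*$ has density $4(1+d)$ on $A\times A^c$, and the other coordinates are uniform on their halves. So $\{x_t^*\}$ is the $(a,b)$-chain. It has $\psi(1)\le\eta$ and $\psi(k)=0$ for $k\ge2$. Since $ab=0$,
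$$1+D(y)=\prod_{j<m}\big(1+d(y_j,y_{j+1})\big)=\sum_I\rho^{|I|}\prod_{j\in I}a(y_j)b(y_{j+1}),\tag{A.5}$$
where $I$ runs over the subsets of $\{1,\dots,m-1\}$ with no two consecutive elements. The summands are orthogonal. It follows that $\rho\le\|D\|\lesssim\rho$, $\|D\|_{C^s}\to0$ and $\|\mathbf HD\|\lesssim\rho\|Ha\|$. In particular the chain lies in $\mathcal P(\rho)$ for large $T$.

*Step 2: the statistics are close.* Apply Lemma A.1 to $\xi_t=(X_t,X_t^*)$, which is $m$-dependent, with the kernel $\Theta=\Psi(y^*,z^*)-\Psi(y,z)$. By (A.2),
$$\theta=\Delta,\qquad \theta+\Theta_1=\Gamma(y^*)-\Gamma(y)+\mathbf HD(y^*).$$
The two windows agree unless they contain a mark, which has probability $O(\eta)$. Given the marks and labels, each has density at most $4^m$. Hence
$$\|\Theta\|^2\lesssim\eta C^{-m},\qquad \|\Theta_1\|\lesssim\sqrt\eta\,\tau+\rho\|Ha\|.$$
Let $Z_T^*$ be the statistic computed from $x^*$. By (3.2) and Lemma A.2(a),
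$$Z_T^*-Z_T=o_P(1).\tag{A.6}$$

*Step 3: a second coupling, with equal order statistics.* Call $t\in\{1,\dots,T\}$ *free* if it is inactive and $E_t=A^c$. With probability tending to 1 there are $n\ge T/4$ free sites. Condition on $\{E_t\}$, the marks and all other signs. In either sequence the free signs are then independent and fair.

Let $k$ be the number of plus signs of $\sigma^*$ at active sites in $\{1,\dots,T\}$, minus the same number for $\sigma$. Unconditionally $\mathbf Ek^2\le\eta T$. The total variation distance between the binomial$(n,1/2)$ law and its translate by $k$ is at most $|k|$ times its largest atom, hence at most $|k|/\sqrt n=o_P(1)$. So we can couple the two numbers of free plus signs in such a way that, with probability tending to 1, both sequences contain each label equally often. Place the free plus signs on initial segments of one uniformly random ordering of the free sites. The two label sequences then differ at $o_P(T)$ sites.

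Draw $x$ from its labels. If the label counts agree, obtain $x^*$ by permuting the values at the sites of disagreement so that each value keeps its label. Otherwise draw $x^*$ from its labels independently. Both sequences have the correct laws, and their order statistics coincide with probability tending to 1.

*Step 4: conclusion.* Take any sequence of tests in $\mathcal T$. By passing to subsequences, it suffices to treat two cases.

Suppose that $T^2C^m=O(1)$, and use the second coupling. Given the labels, (A.1) shows that a pair of windows is close with probability $O(C^m)$ in either sequence. Only $o_P(T^2)$ pairs meet a site of disagreement. So with probability tending to 1 the correlation integrals also coincide, and the test makes the same decision on both samples.

Suppose that $T^2C^m\to\infty$, and use the first coupling. Let $J$ consist of the marked sites in $\{1,\dots,T\}$ and their predecessors there. This set is independent of $x$ and has size $o_P(T)$. Let $\mathcal F$ be generated by the marks, the order statistics of $x$, and $(x_t,x_t^*)_{t\in J}$. The order statistics of $x^*$ are also $\mathcal F$-measurable.

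Given the marks, $(x_t,x_t^*)_{t\in J}$ is independent of the other observations of $x$. So Theorem 3.1(i), applied conditionally on the marks, shows that $Z_T$ is asymptotically standard normal given $\mathcal F$. By (A.6), so is $Z_T^*$.

The test accepts when $Z_T$ lies in an interval determined by the order statistics. Let $p(x)\in[0,1]$ be the standard normal measure of that interval. The two acceptance probabilities are $\mathbf Ep(x)+o(1)$ and $\mathbf Ep(x^*)+o(1)$. By Step 3 they differ by $o(1)$. ∎

## Appendix B

**Lemma B.1.** *Let $F$ be regular and $\sup_TC<1$. Then the radii are bounded and (3.1) holds. If $\epsilon\to\epsilon_*$, then $\gamma$ converges in $L^2$ to a function $\gamma_*$ that is continuous on $(0,1)$. This function is non-constant unless $\epsilon_*=0$ and $F$ is uniform.*

*Proof.* The radii are bounded because $C\to1$ as $\epsilon\to\infty$. We have $H1=g\circ F^{-1}/C$, where $g(u)=F(u+\epsilon)-F(u-\epsilon)\lesssim\epsilon$. Let $f$ be the density of $F$. As $\epsilon\to0$, $g/(2\epsilon)\to f$ boundedly on the interior of the support, so $C/(2\epsilon)\to\int f^2$. Hence $C\asymp\epsilon$ and $H1$ is bounded.

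If $\epsilon_*=0$, then $1+\gamma_*=f\circ F^{-1}/\int f^2$, which is constant only for uniform $F$. If $\epsilon_*>0$, the limiting $g$ is continuous and positive on the support. When the support is unbounded, $g$ tends to zero at infinity. When it is bounded, its length exceeds $\epsilon_*$, so $g$ is strictly increasing near the left endpoint. Either way $\gamma_*$ is non-constant.

Finally, $Tv\asymp\tau\sqrt T+C^{-m/2}$ diverges along every subsequence on which $\epsilon$ converges. ∎

**Lemma B.2.** *Let $D$ be a function on $[0,1]^j$, extended by zero, with $\|D\|_{C^s}\le L$ and $\|D\|\le R\le L$. Then $\|D\|_\infty\lesssim R^{2s/(2s+j)}$. Moreover $\|D(\cdot+z)-D\|=o(R)$ uniformly as $|z|^s/R\to0$.*

*Proof.* Partition the cube into cubes of side $w$, with $1/w$ an integer. By Taylor's theorem $D$ is uniformly within $O(w^s)$ of a piecewise polynomial $Q$ of degree at most $s$. Equivalence of norms for polynomials, applied on each small cube, gives $\|D\|_\infty\lesssim w^{-j/2}R+w^s$. Take $w\asymp R^{2/(2s+j)}$.

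For $|z|\le w$, the same equivalence gives $\|Q(\cdot+z)-Q\|\lesssim(|z|/w)^{1/2}\|Q\|$. Indeed this holds for each piece, and the resulting differences have bounded overlap. Thus
$$\|D(\cdot+z)-D\|\lesssim w^s+(|z|/w)^{1/2}(R+w^s).$$
Take $|z|\ll w\ll R^{1/s}$. ∎

**Lemma B.3.** *Under (3.1), uniformly over $(a,b)$-chains,*
$$\Delta=2(m-1)\rho\langle a,\gamma\rangle\langle b,\gamma\rangle+O(\rho^2).\tag{B.1}$$
*Suppose that $a_1,a_2$ are orthogonal choices of $a$, and that $|\langle a_1,\gamma\rangle\langle b,\gamma\rangle|/\rho\to\infty$. Then for large $T$ some $a=a_1\cos\vartheta+a_2\sin\vartheta$ gives $\Delta=0$.*

*Proof.* Insert (A.5) into (2.1) to get (B.1). Then $\Delta$ is continuous in $\vartheta$ and has opposite signs at $0$ and $\pi$. ∎

**Proof of Theorem 4.1.** Put $\epsilon'=\min(\epsilon,1-\epsilon)\asymp\epsilon$. Direct calculation gives
$$C=2\epsilon-\epsilon^2,\qquad \gamma(x)=\frac{\epsilon'^2-(\epsilon'-x)_+-(\epsilon'-1+x)_+}C,\qquad \tau\asymp\epsilon,\qquad \int|\gamma|\lesssim\epsilon.\tag{B.2}$$
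The last two terms of $r_T$ therefore have sum of order $\sqrt v$.

(i) Passing to subsequences, we may assume that one of the three cases below holds. Radii bounded away from zero fall under Case 2, because $\rho\to0$. In each case we verify (3.2).

*Case 1: $\rho^2=o(v)$.* Take $A=[1/4,3/4]$ and fixed $a,b$, with $a$ odd about $1/2$. Then $\|d\|_{C^s}\lesssim\rho$. Since $\gamma$ is even about $1/2$, (B.1) gives $\Delta=O(\rho^2)=o(v)$. Also $\rho=o(\sqrt v)=o(\sqrt Tv)$.

*Case 2: $\rho=o(\epsilon^{(2s+2)/(s+2)})$.* Choose smooth $\chi_1,\chi_2$ on $[0,\infty)$ that vanish at $0$ and on $[1,\infty)$. Require that their derivatives be orthonormal, that $\chi_1\ge0$, and that $\chi_1'(0)>0$. Put
$$A=[0,\tfrac12],\qquad w=\tfrac12\epsilon^{2/(s+2)},\qquad a_i(x)=w^{-1/2}\chi_i'(x/w),\qquad b(y)=a_1(1-y).$$
Since $\epsilon'\le2w$, integration by parts gives
$$-\langle b,\gamma\rangle=-\langle a_1,\gamma\rangle=\frac{w^{1/2}}C\int_0^{\epsilon'}\chi_1(x/w)\,dx\asymp\epsilon w^{-1/2}.$$
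The product of the two inner products has order $\epsilon^2/w\asymp\epsilon^{(2s+2)/(s+2)}\gg\rho$. Lemma B.3 supplies an $a$ with $\Delta=0$. By scaling, $\|d\|_{C^s}\lesssim\rho w^{-1-s}\to0$. Finally $\rho=o(\epsilon)$ and $\epsilon\lesssim\sqrt Tv$.

*Case 3: $\epsilon\to0$ and $\rho=o(\epsilon^s)$.* Take $A$ and $b$ as in Case 1. Let $\chi\not\equiv0$ be smooth, supported in $A$ and even about $1/2$. Put $a_\lambda(x)=\chi(x)\sin(\lambda(x-\frac12)/\epsilon)$. This function is odd about $1/2$, so it is orthogonal to $1$ and to $H1$. Uniformly in $x$ and in $\lambda\in[\pi/2,3\pi/2]$,
$$Ha_\lambda=\frac{2\epsilon}C\Big(\frac{\sin\lambda}\lambda\,a_\lambda+O(\epsilon)\Big),\qquad \|a_\lambda\|^2\to\tfrac12\|\chi\|^2 .$$
Thus $\langle a_\lambda,Ha_\lambda\rangle$ changes sign on this interval and vanishes at some $\lambda$. There $\sin\lambda=O(\epsilon)$. For $a=a_\lambda/\|a_\lambda\|$ we get
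$$\|Ha\|\lesssim\epsilon\lesssim\sqrt Tv,\qquad \|d\|_{C^s}\lesssim\rho\epsilon^{-s}\to0.$$
Now expand $\langle1+D,\mathbf H(1+D)\rangle$ by (A.5). In every term except $\langle1,\mathbf H1\rangle=1$, consider the leftmost coordinate at which either factor is non-constant. It contributes $\langle a,H1\rangle=0$ or $\langle a,Ha\rangle=0$. Hence $\Delta=0$.

Theorem 3.2 now gives (i).

(ii) Here $r_T\to0$, so $\epsilon\to0$ and $T^2C^m\to\infty$. Theorem 3.1 gives the size. Take any sequence of laws in $\mathcal P(\rho)$ and put $R=\|D\|$, so that $R/r_T\to\infty$. Since $\epsilon^s=o(R)$, Lemma B.2 gives
$$\langle D,\mathbf HD\rangle=C^{-m}\int_{[-\epsilon,\epsilon]^m}\langle D,D(\cdot+z)\rangle\,dz=(1+o(1))R^2.$$
Apply the supremum bound of Lemma B.2 to the marginals of $D$. With (B.2) it yields
$$|\langle\Gamma,D\rangle|\lesssim\sum_{j=2}^m\epsilon^jR^{2s/(2s+j)}.$$
The term $j=2$ is $o(R^2)$ because $\epsilon^{(2s+2)/(s+2)}=o(R)$. The ratio of each later term to its predecessor is $O(\epsilon R^{-1/s})=o(1)$. So $\Delta\sim R^2$.

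We also have $v=o(R^2)$. Hence $TR^2\to\infty$ and $RT^{-1/2}=o(R^2)$. Lemma A.2 now gives $\widetilde M=(1+o_P(1))R^2/v\to\infty$. ∎

**Proof of Theorem 4.2.** Pass to a subsequence on which $\epsilon$ converges. By Lemma B.1, $\gamma_*$ is continuous and non-constant. So there are two disjoint open intervals of length at most $1/2$ on each of which it is non-constant. Let $A$ be a set of measure $1/2$ that contains the first and misses the second.

Choose fixed smooth orthonormal $a_1,a_2$ of mean zero, supported in the first interval, with $\langle a_1,\gamma_*\rangle\ne0$. Choose $b$ likewise in the second, with $\langle b,\gamma_*\rangle\ne0$. Since $\rho\to0$, Lemma B.3 gives a chain with $\Delta=0$. It has $\|d\|_{C^s}\lesssim\rho$, and $\sqrt Tv\gtrsim\tau\gtrsim1$. So (3.2) holds and Theorem 3.2 applies. ∎

**Proof of Theorem 4.3.** (i) The Cantor set has $2^k$ pieces of level $k$. Each has mass $2^{-k}$ and diameter $3^{-k}$, and the gaps between them are at least $3^{-k}$. So, up to null sets, $h(x,y)\ne0$ exactly when $x$ and $y$ lie in the same dyadic interval of length $C=2^{-k}$.

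Thus $\gamma=0$, and $\mathbf H$ is the orthogonal projection that averages over dyadic cubes of side $C$. We have $C^s\asymp r_T^*$ and $v\asymp(r_T^*)^2$. Both (3.1) and $T^2C^m\to\infty$ hold, so Theorem 3.1 gives the size. For $R=\|D\|\ge\rho$, Jensen's inequality and Lemma B.2 give
$$R^2-\Delta=\|D-\mathbf HD\|^2\le C^{-m}\int_{[-C,C]^m}\|D(\cdot+z)-D\|^2\,dz=o(R^2).$$
Lemma A.2 again gives $\widetilde M\to\infty$ in probability.

(ii) Let $n=\lceil T^{2/(4s+m)}\rceil$, and cut $\Omega=[0,\frac12)\times[\frac12,1]^{m-1}$ into $n^m$ equal cubes. In the $i$-th cube place a rescaled copy $f_i$, of norm one, of a fixed smooth bump whose integral in each variable is zero. For $\sigma\in\{\pm1\}^{n^m}$ put $d_\sigma=\rho n^{-m/2}\sum_i\sigma_if_i$. Then $\|d_\sigma\|=\rho$ and $\|d_\sigma\|_{C^s}\lesssim\rho n^s\to0$.

The densities $p_\sigma=\prod_t(1+d_\sigma(X_t))$ are consistent and define a stationary sequence with $D=d_\sigma$. Two distinct overlapping windows cannot both lie in $\Omega$. Hence $p_\sigma$ is the sum of $\prod_{t\in I}d_\sigma(X_t)$ over the sets $I$ of disjoint windows. Integrating out one variable removes all terms that involve it, so $\psi(k)=0$ for $k\ge2$. At most one factor across a given cut differs from 1, so $\psi(1)\le\|d_\sigma\|_\infty$. These laws therefore lie in $\mathcal P(\rho)$ for large $T$.

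The same expansion, applied to $d_\sigma+d_{\sigma'}+d_\sigma d_{\sigma'}$, gives
$$\int p_\sigma p_{\sigma'}=\sum_I\langle d_\sigma,d_{\sigma'}\rangle^{|I|}\le\exp\big(T|\langle d_\sigma,d_{\sigma'}\rangle|\big).$$
For independent uniform $\sigma,\sigma'$, the variable $T\langle d_\sigma,d_{\sigma'}\rangle$ is a Rademacher sum with variance $T^2\rho^4n^{-m}\to0$. By Hoeffding's inequality, the mean of the right side tends to 1. So the average of the $p_\sigma$ tends to 1 in $L^2$, and the mixture approaches $P_0$ in total variation. ∎

## References

[1] Arias-Castro E, Pelletier B, Saligrama V. *Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension*, Journal of Nonparametric Statistics, 2018, 30(2): 448-471.

[2] Berrett T B, Kontoyiannis I, Samworth R J. *Optimal rates for independence testing via U-statistic permutation tests*, Annals of Statistics, 2021, 49(5): 2457-2490.

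[3] Brock W A, Scheinkman J A, Dechert W D, LeBaron B. *A test for independence based on the correlation dimension*, Econometric Reviews, 1996, 15(3): 197-235.

[4] De Lima P J F. *Nuisance parameter free properties of correlation integral based statistics*, Econometric Reviews, 1996, 15(3): 237-259.

[5] Diks C, Panchenko V. *Nonparametric tests for serial independence based on quadratic forms*, Statistica Sinica, 2007, 17(1).

[6] Diks C, Panchenko V. *Rank-based entropy tests for serial independence*, Studies in Nonlinear Dynamics and Econometrics, 2008, 12(1): 1-19.

[7] Genest C, Ghoudi K, Rémillard B. *Rank-based extensions of the Brock, Dechert, and Scheinkman test*, Journal of the American Statistical Association, 2007, 102(480): 1363-1376.

[8] Good I J. *The serial test for sampling numbers and other tests for randomness*, Proceedings of the Cambridge Philosophical Society, 1953, 49: 276-284.

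[9] Hall P. *Central limit theorem for integrated square error of multivariate nonparametric density estimators*, Journal of Multivariate Analysis, 1984, 14(1): 1-16.

[10] Hall P, Heyde C C. *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[11] Hoeffding W. *The large-sample power of tests based on permutations of observations*, Annals of Mathematical Statistics, 1952, 23(2): 169-192.

[12] Ingster Yu I. *Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics*, Theory of Probability and Its Applications, 1987, 31(2): 333-337.

[13] Kanzler L. *Very fast and correctly sized estimation of the BDS statistic*, SSRN 151669, 1999.

[14] Kim I, Balakrishnan S, Wasserman L. *Minimax optimality of permutation tests*, Annals of Statistics, 2022, 50(1): 225-251.

[15] Kočenda E, Briatka L. *Optimal range for the iid test based on integration across the correlation integral*, Econometric Reviews, 2005, 24(3): 265-296.

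[16] Luo W, Bai Z, Hu J, Wang C. *Revised BDS test*, arXiv:2403.05411, 2024.

[17] Luo W, Bai Z, Zheng S, Hui Y. *A modified BDS test*, Statistics & Probability Letters, 2020, 164: 108794.

[18] Pompe B. *Measuring statistical dependences in a time series*, Journal of Statistical Physics, 1993, 73: 587-610.

[19] Yoshihara K. *Limiting behavior of U-statistics for stationary, absolutely regular processes*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 1976, 35: 237-252.
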